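# Anarchic Workers Who Watch the Model: Each Absent Worker Costs a Factor 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

In anarchic federated learning (AFL), workers decide for themselves when to participate, and no algorithm can then minimize the average loss. The usual explanation is objective drift: training optimizes a reweighted loss instead. We ask whether even this much is achievable. In each round, at least $m$ of the $M$ workers reply honestly, but they may look at the global model before deciding to do so. The server only has to find an $\epsilon$-stationary point of *some* weighted loss that such participation could produce. For non-convex losses, we show that this is impossible, and that the error floor of plain averaging remains order-optimal. For strongly convex losses the floor disappears, and for fixed $M$ and condition number the optimal number of rounds is $\Theta(\epsilon^{-(M-m)})$. The lower bound holds for all randomized algorithms, and the matching upper bound is dimension-free. For large populations, a second algorithm needs only polynomially many rounds in $M$ at each fixed accuracy, although no algorithm is polynomial in $M$ and $1/\epsilon$ jointly.

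## 1. Introduction

Federated learning (FL) systems have little control over which devices take part in training. Yang et al. (2022) made this the premise of **anarchic federated learning**, in which the server posts a global model and uses whichever $m$ updates arrive. They proved that arbitrary arrivals force an error of $\Omega(\sigma_G^2)$ in the squared gradient norm of the average loss, where $\sigma_G$ measures data heterogeneity. They attributed this error to a drift of the objective toward the participating workers.

This explanation suggests that anarchy only changes *which* problem is solved. Indeed, their hard instance has a single active worker, whose loss is easily minimized. Likewise, under independent participation with fixed probabilities, FedAvg optimizes the probability-weighted loss (Wang and Ji, 2024).

However, an anarchic worker can pull the model, inspect it, and only then decide whether to contribute. We call such workers *reactive*. With reactive workers, the drifted objective changes whenever the server moves toward it. This raises three questions: *1) Can the server still find a stationary point of some drifted objective? 2) If so, how many rounds does it need? 3) How does the answer depend on the number $m$ of collected updates?*

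Our answers are as follows.

- For **non-convex** losses, no algorithm can do so, even in dimension two. Granting the server the best weights in hindsight leaves a squared error of order $(1-m/M)^2\sigma_G^2$, which plain averaging already attains (Theorem 1).

- For **strongly convex** losses in the **cross-silo** setting, where $M$ is fixed, every accuracy is attainable. The optimal round complexity is $\Theta((\sigma_G/\epsilon)^{M-m})$ (Theorems 2 and 4). One absent worker per round turns the usual $\log(1/\epsilon)$ into $1/\epsilon$, and each further absentee costs another factor $1/\epsilon$.

- For the **cross-device** setting, where $M$ is large, $M^{O(\kappa^4\sigma_G^2/\epsilon^2)}$ rounds suffice, where $\kappa$ is the condition number (Theorem 3). No bound can be polynomial in both $M$ and $1/\epsilon$ (Corollary 1).

Section 2 discusses earlier work. Section 3 gives the model and the lower bounds, Section 4 gives the algorithms, and Section 5 concludes. All proofs are in the appendix.

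## 2. Related Work

**1) FL with Uncontrolled Participation:** Convergence for the average loss is known under bounded inactivity (Gu et al., 2021; Yang et al., 2022) and under unknown but fixed participation probabilities (Wang and Ji, 2024). The closest model to ours is that of Su et al. (2023), where an adaptive adversary silences a fraction of the workers. They determine the resulting error floor up to a constant factor under an averaged heterogeneity bound. Their floor, like that of Yang et al., is measured against the original objective, and it is positive for convex and non-convex losses alike.

**2) Reweighted and Model-Dependent Objectives:** Stationarity for some weighting of several losses is called Pareto stationarity (Fliege and Svaiter, 2000). When all gradients are available, it is no harder to reach than stationarity of one loss; see Sampaio (2025) for oracle bounds. Data distributions that react to the model are studied in performative prediction (Perdomo et al., 2020). Anagnostides et al. (2026) show that finding a model that is optimal for the distribution *it induces* is PPAD-hard. Using the fixed-point bound of Hirsch et al. (1989), they also show that it needs $2^{\Omega(d)}$ queries in dimension $d$.

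**3) What Differs Here:** Our lower bounds accept *any* admissible weights, whether or not the output induces them. They therefore do not follow from the error floors above. Nor do they follow from the hard instances for performative stability, where it is trivial to be optimal for some distribution. Our upper bounds are dimension-free and assume no regularity of the workers' reactions. To our knowledge, the round complexity of this problem has not been studied.

We borrow several techniques. Long paths in fixed-point lower bounds go back to Hirsch et al. (1989), and gated random directions appear in Woodworth and Srebro (2016) and Carmon et al. (2020). Choosing the next query as a fixed point is familiar from calibration (Kakade and Foster, 2004). We also use Maurey's sparsification of mixtures (see Barman, 2015), the perceptron argument, and shrinking enclosing balls (Bubeck et al., 2015).

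## 3. Anarchic Federated Learning with Reactive Workers

**1) Overview of the Model:** Worker $i\in[M]$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1M\sum_i f_i$. Fix $1\le m<M$ and write
$$q=M-m.$$
In round $t$, the server posts one global model $x_t$. A set $\mathcal M_t$ of at least $m$ workers then returns updates $G_i(x_t)$, labeled by worker. This set may depend arbitrarily on $x_t$ and on the past. The server may use any randomized rule to choose its models and its output $\hat x$.

For a probability vector $\lambda$, let $f_\lambda=\sum_i\lambda_if_i$. The convex hull of the uniform distributions on all possible sets $\mathcal M_t$ is
$$\Lambda=\Big\{\lambda\in[0,1/m]^M:\ \sum_i\lambda_i=1\Big\}.$$
Thus the losses $f_\lambda$ with $\lambda\in\Lambda$ are all the objectives to which averaging could drift. We measure a model by
$$\operatorname{gap}(x)=\min_{\lambda\in\Lambda}\|\nabla f_\lambda(x)\|\le\|\nabla f(x)\|.$$
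For $m=1$, this is the usual Pareto stationarity gap.

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded Heterogeneity). $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

**Assumption 3** (Accurate Updates). Every returned update satisfies $\|G_i(x)-\nabla f_i(x)\|\le\zeta$.

**Assumption 4** (Strong Convexity). Every $f_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

The first two assumptions are those of Yang et al. (2022). In the third, $\zeta$ accounts for local drift and sampling error. Our lower bounds use $\zeta=0$: each worker takes one local step and returns its exact gradient without delay.

**2) An Error Lower Bound for Non-Convex Losses:** Without convexity, the freedom to choose weights gains only a constant factor.

**Theorem 1** (No Drifted Objective Can Be Solved). *For every algorithm and every number of rounds, there are losses on $\mathbb R^2$ satisfying Assumptions 1–2, with $f(0)-\inf f\le\sigma_G^2/L$, and reactive workers with $\zeta=0$, such that*
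$$\mathbb E\big[\operatorname{gap}(\hat x)^2\big]\ge10^{-5}\,(1-m/M)^2\sigma_G^2 .$$
*This remains true if $\Lambda$ is replaced by the whole simplex.*

**Remark 1.** (Proof in Appendix B.1.) Each loss in the construction is a sawtooth, and a worker is silent while its own loss resets. The server therefore sees an endless descent.

The bound is order-optimal. The average of at least $m$ exact gradients is within $\min\{1,q/m\}\sigma_G\le 2q\sigma_G/M$ of $\nabla f$. By the descent lemma, plain averaging with step size $1/L$ gives
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{2L(f(x_0)-\inf f)}{T}+4(1-m/M)^2\sigma_G^2 .$$

**3) A Round Lower Bound for Strongly Convex Losses:** Strong convexity will remove the floor, but it does not restore linear convergence.

**Theorem 2** (Round Complexity Lower Bound). *There is a universal constant $c_0>0$ with the following property. Let $\kappa\ge2$, $0<\epsilon\le c_0\sigma_G/(q^2m^4)$, and*
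$$T\le\Big(\frac{c_0\,\sigma_G}{q^2m^4\,\epsilon}\Big)^{M-m}.$$
*For every $T$-round algorithm, there is an instance satisfying Assumptions 1–4 with $\zeta=0$ on which, with probability at least $0.99$, all posted models and the output have gap larger than $\epsilon$. The instance has dimension $O(m^2q\log(\sigma_G/\epsilon))$.*

**Remark 2.** (Proof in Appendix B.2.) In both theorems, each worker's decision is a fixed function of the posted model. The workers need no memory, clock, or communication with each other. Theorem 2 holds even if the server starts within $\sigma_G/L$ of the minimizer of $f$.

**Remark 3.** Reacting to the model is what causes this cost. Suppose instead that the sets $\mathcal M_t$ are arbitrary but fixed in advance, and that $\zeta=0$. The server can keep one gradient descent run for each $m$-subset and post the iterate of a random run. That run advances with probability at least $\binom Mm^{-1}$. For fixed $M$ and $\kappa$, this reaches gap $\epsilon$ in $O(\log(1/\epsilon))$ expected rounds.

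## 4. The Fixed-Point Averaging (FPA) Algorithms

Throughout this section, Assumptions 1–4 hold and $0<\epsilon\le\sigma_G$. Let $x^*(\lambda)$ minimize $f_\lambda$, let $\bar\lambda$ be the uniform weights, and put
$$\Gamma=\frac{\sigma_G}{\mu},\qquad a=\frac{\epsilon}{80\kappa L}.$$
We assume $\zeta\le La$. The two algorithms share the following components.

*Warm start.* Given a bound $R\ge\Gamma$ on the initial distance to $x^*(\bar\lambda)$, run plain averaging with step size $1/L$ for $\lceil\kappa\log(R/\Gamma)\rceil$ rounds. Then post the result $x_0$ once. The round counts below exclude this phase.

*Local averaging.* The server stores all replies. Let $d_i(x)$ be the distance from $x$ to the nearest model at which worker $i$ has replied, or $\infty$ if there is none. Let $g_i(x)$ be that reply, and let $\rho(x)$ be the $m$-th smallest of the $d_i(x)$. Define
$$\omega_i(x)=\min\Big\{1,\Big(1-\frac{d_i(x)-\rho(x)}a\Big)_+\Big\},\qquad
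\lambda(x)=\frac{\omega(x)}{\|\omega(x)\|_1},\qquad
\hat g(x)=\sum_i\lambda_i(x)g_i(x).$$

Each algorithm maintains a prediction of $x^*(\lambda)$ for every $\lambda$. It selects a model $x$ that is the predicted minimizer for its own weights $\lambda(x)$.

Both algorithms return more than a small gap. We call $(x,\lambda)$ an **$\epsilon$-solution** if $\lambda\in\Lambda$, $\|\nabla f_\lambda(x)\|\le\epsilon$, and every worker with $\lambda_i>0$ has replied to a model within $4\epsilon/L$ of $x$. The output thus serves workers who actually participated near it.

### 4.1 The FPA-CD Algorithm for Cross-Device AFL

**1) The FPA-CD Algorithm:** Let $s=\lceil\Gamma^2/a^2\rceil$. The server keeps a vector $z_I$ for each tuple $I\in[M]^s$, initially $x_0$. The table stays in the closed convex set
$$\mathcal C=\{z:\ \|z_I-z_J\|\le2\Gamma/s\text{ whenever }I,J\text{ differ in one entry}\}.$$
Write $P_\lambda(I)=\prod_{j=1}^s\lambda_{I_j}$.

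> **Algorithm 1 (FPA-CD).** At the server, repeat:
> 1. Find $x$ with $x=\sum_IP_{\lambda(x)}(I)\,z_I$. Set $\lambda=\lambda(x)$ and $\hat g=\hat g(x)$.
> 2. If no posted model is within $3a$ of $x$, post $x$.
> 3. Otherwise, if $\|\hat g\|\le\epsilon/2$, output $(x,\lambda)$.
> 4. Otherwise, subtract $\frac{\epsilon}{4L}P_\lambda(I)\,\hat g/\|\hat g\|$ from every $z_I$ and project the table onto $\mathcal C$.

**2) Convergence Analysis of the FPA-CD Algorithm:** The following result is proved in Appendix C.

**Theorem 3.** *For every behavior of the workers, FPA-CD outputs an $\epsilon$-solution within $M^{3s}$ rounds, where $s=\lceil6400\,\kappa^4\sigma_G^2/\epsilon^2\rceil$.*

Combining this with Theorem 2 gives the dependence on the population size.

**Corollary 1** (Large Populations). *For fixed $\kappa$ and $\sigma_G/\epsilon$, polynomially many rounds in $M$ suffice. For $m=1$, $\kappa=2$ and $\epsilon=c_0\sigma_G/(2M^2)$, more than $2^{M-1}$ rounds are necessary.*

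### 4.2 The FPA-CS Algorithm for Cross-Silo AFL

**1) The FPA-CS Algorithm:** The server keeps a list of triples $(\lambda^k,z^k,r^k)$, each certifying that $\|z^k-x^*(\lambda^k)\|\le r^k$. The first triple is $(\bar\lambda,x_0,3\Gamma)$. Define
$$R_k(\lambda)=r^k+\Gamma\|\lambda-\lambda^k\|_1,\qquad r(\lambda)=\min_kR_k(\lambda).$$

To limit communication, the server divides the pairs $(\omega,r)$ into cells and posts at most one model per cell. Put
$$\theta=\frac1{100\kappa^2},\qquad \delta_j=\frac\epsilon L(1+\theta)^j,\qquad h_j=\frac{\theta\delta_{j-1}}\Gamma .$$
The *cell* of $(\omega,r)$ records three things:

- the least $j\ge0$ with $r\le\delta_j$;
- the first $m$ indices with $\omega_i=1$;
- for each of the other $q$ indices, which of $\lceil2q/h_j\rceil$ equal subintervals of $[0,1]$ contains $\omega_i$.

> **Algorithm 2 (FPA-CS).** At the server, repeat:
> 1. Find $x\in\operatorname{conv}\{z^k:R_k(\lambda(x))=r(\lambda(x))\}$. Set $\lambda=\lambda(x)$ and $r=r(\lambda)$.
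> 2. If the cell of $(\omega(x),r)$ is unmarked, post $x$, mark the cell with $x$, and return to Step 1. Otherwise, let $x'$ be its mark.
> 3. If $r\le\epsilon/L$, output $(x,\lambda)$.
> 4. Append the triple $(\lambda,z,(1-\theta)r)$. Here $z=(x+x')/2$ if $\|x-x'\|>r/(2\kappa)$, and $z=x-\hat g(x)/L$ otherwise.

**2) Convergence Analysis of the FPA-CS Algorithm:** The following result is proved in Appendix D.

**Theorem 4.** *For every behavior of the workers, FPA-CS outputs an $\epsilon$-solution within*
$$101\,\kappa^2\Big(\frac{909\,\kappa^3M\sigma_G}{\epsilon}\Big)^{M-m}\quad\text{rounds.}$$

**Corollary 2** (Optimal Round Complexity). *Fix $1\le m<M$ and $\kappa\ge2$. As $\epsilon/\sigma_G\to0$, the minimax number of rounds needed after the warm start to reach gap $\epsilon$ with probability $1/2$, over all dimensions, is*
$$\Theta\big((\sigma_G/\epsilon)^{M-m}\big).$$
*The same holds for finding an $\epsilon$-solution.*

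**Remark 4.** In Yang et al. (2022), collecting more updates gives a linear speedup. Against reactive workers, each additional update lowers the exponent of $1/\epsilon$ by one.

For $m=1$, Lemma 1 below shows that $O((\sigma_G/\epsilon)^{M-1})$ balls of radius $\epsilon/L$ cover the minimizers of *all* weighted losses. Finding just one of these minimizers can thus take as many rounds, up to a constant, as there are balls in that cover.

## 5. Conclusions

We asked whether a server in AFL can at least optimize a drifted objective when workers react to the model. The answer depends on convexity, a distinction that the known error floors do not detect. Non-convex losses retain the floor under every reweighting. Strongly convex losses admit any accuracy, at an optimal cost of one factor $1/\epsilon$ per absent worker.

# Appendix

We use three classical results.

- **Kakutani's theorem.** Let $F$ map each point of a nonempty compact convex set $K\subset\mathbb R^d$ to a nonempty convex subset of $K$, with closed graph. Then $x\in F(x)$ for some $x$.
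- **Hoeffding's inequality.** If $u$ is uniform on $\{\pm D^{-1/2}\}^D$, $w\ne0$ and $b>0$, then $\Pr(\langle u,w\rangle\ge b)\le\exp(-Db^2/(2\|w\|^2))$.
- **The Efron–Stein inequality,** summed over coordinates. If a vector $Z$ is a function of $s$ independent variables, and changing one of them moves $Z$ by at most $b$, then $\mathbb E\|Z-\mathbb EZ\|^2\le sb^2/2$.

To *rescale by $(\alpha,\nu)$* means to replace each $f_i(x)$ by $(\alpha^2/\nu)f_i(\nu x/\alpha)$. This multiplies gradients by $\alpha$, and the smoothness and strong convexity constants by $\nu$.

## A. Proofs of Lemma 1 and Lemma 2

Both lemmas are stated in the setting of Section 4.

**Lemma 1.** *For all probability vectors $\lambda,\lambda'$ and all $x,g\in\mathbb R^d$:*

1. $\|x^*(\lambda)-x^*(\lambda')\|\le\Gamma\|\lambda-\lambda'\|_1$.
2. $\|x-g/L-x^*(\lambda)\|\le(1-1/\kappa)\|x-x^*(\lambda)\|+\|g-\nabla f_\lambda(x)\|/L$.
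3. $\|x_0-x^*(\bar\lambda)\|\le3\Gamma$, *and hence* $\|x_0-x^*(\lambda)\|\le5\Gamma$.

*Proof.* At $x^*(\lambda')$ we have $\nabla f_\lambda=\sum_i(\lambda_i-\lambda_i')(\nabla f_i-\nabla f)$, whose norm is at most $\sigma_G\|\lambda-\lambda'\|_1$. Strong convexity gives part 1.

Part 2 holds because $x\mapsto x-\nabla f_\lambda(x)/L$ is $(1-1/\kappa)$-Lipschitz and fixes $x^*(\lambda)$.

During the warm start, the averaged update is within $\sigma_G+\zeta\le2\sigma_G$ of $\nabla f$. By part 2, the distance to $x^*(\bar\lambda)$ after $t$ rounds is at most $e^{-t/\kappa}R+2\Gamma$. This gives part 3. ∎

**Lemma 2.** *For a fixed nonempty history, $\lambda(\cdot)$ is continuous and takes values in $\Lambda$. Suppose some posted model is within $b$ of $x$. Then every worker with $\lambda_i(x)>0$ has $d_i(x)\le b+a$, and*
$$\|\hat g(x)-\nabla f_{\lambda(x)}(x)\|\le L(b+2a).$$

*Proof.* The finite $d_i$ and $\rho$ are continuous, and $\omega_i\equiv0$ for workers who have never replied. At least $m$ of the $\omega_i$ equal $1$, so $\lambda_i\le1/m$.

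At least $m$ workers replied to the nearby model, so $\rho(x)\le b$. A positive weight requires $d_i(x)<\rho(x)+a$. For such a worker, $\|g_i(x)-\nabla f_i(x)\|\le L(b+a)+\zeta\le L(b+2a)$. ∎

## B. Proofs of the Lower Bounds

### B.1 Non-Convex Losses (Theorem 1)

Let $p=M/q>1$. Let $\beta$ be the $p$-periodic function equal to $2\sin^2(\pi y)$ on $[0,1]$ and to $0$ on $[1,p]$. Put $\beta_i(y)=p\,\beta(y-i/q)$. Then $\beta_i$ has mean $1$ over a period, $0\le\beta_i\le2p$, $|\beta_i'|\le2\pi p$, and $\beta_i'$ is $4\pi^2p$-Lipschitz.

For a uniformly random sign $v$, define
$$f_i(y,w)=\int_0^y(1-\beta_i(t))\,dt+\frac p2w^2-v\,\beta_i(y)\tanh w .$$
The integral is periodic and bounded in absolute value by $p$. Hence $f_i\ge-3p$, while $f_i(0,0)=0$. Each $f_i$ is $60p$-smooth. Also $\|\nabla f_i-(1,pw)\|\le11p$, so the heterogeneity is at most $22p$.

Worker $i$ replies exactly when $\beta_i(y)=0$. The $M$ points $i/q$ have spacing $1/q$ on a circle of length $p$, so an open arc of length $1$ contains at most $q$ of them. Thus at least $m$ workers reply.

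Where $\beta_i=0$ we also have $\beta_i'=0$, so every reply equals $(1,pw)$. The output $(y,w)$ is therefore independent of $v$, and $vw\le0$ with probability at least $1/2$.

Suppose that $vw\le0$ and $\|\nabla f_\lambda(y,w)\|\le0.1$ for some probability vector $\lambda$. Write $\beta_\lambda=\sum_i\lambda_i\beta_i$. Then
$$|\partial_wf_\lambda|=p|w|+\beta_\lambda(y)\operatorname{sech}^2w\le0.1,$$
so $|w|\le0.1/p$ and $\beta_\lambda(y)\le0.11$. It follows that
$$\partial_yf_\lambda=1-\beta_\lambda-v\beta_\lambda'\tanh w\ge1-0.11-0.2\pi>0.1,$$
a contradiction. So the gap exceeds $0.1$ with probability at least $1/2$.

Rescale by $(\sigma_G/(22p),\,L/(60p))$. Assumptions 1–2 now hold, and $f(0)-\inf f\le\frac{180}{484}\sigma_G^2/L$. Moreover, $\mathbb E[\operatorname{gap}(\hat x)^2]\ge\frac12(\sigma_G/(220p))^2\ge10^{-5}\sigma_G^2/p^2$. One of the two signs attains this bound. ∎

### B.2 Strongly Convex Losses (Theorem 2)

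Let $n\ge3$ be odd and $N=n^q$. We build a track with $N$ stations in $\mathbb R^q$. Every point with a small gap will be aligned with a hidden vector $v$. That vector is revealed only at the last station, and the server can advance only two stations per round. In this proof, distances in $\mathbb R^q$ are in the maximum norm, while $\|\cdot\|$ remains Euclidean.

**Step 1: The track.** Let $Z(t)=n+1$ if the number of $j\in[n]$ with $j\le t$ is odd, and $Z(t)=0$ otherwise. Define
$$A_k=\{y\in\mathbb R^q:y_k>Z(y_{k-1})\}\quad(2\le k\le q),\qquad A_1=\mathbb R^q\setminus\bigcup_{k\ge2}A_k,$$
$$\mathcal T=\{y:\operatorname{dist}(y,A_k)<1/5\text{ for all }k\in[q]\}.$$

**Lemma 3.** *There is a map $\operatorname{pos}:\mathbb R^q\to[N]$ such that every $y\in\mathcal T$ satisfies:*

(a) *$y_k\le n+2$ for $k\ge2$;*

(b) *$|\operatorname{pos}(y)-\operatorname{pos}(y')|\le1$ whenever $y'$ is within $1/5$ of $y$;*

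(c) *$\operatorname{pos}(y)=1$ if $y_1\ge n+1$, and $\operatorname{pos}(y)=N$ if $y_1\le0$.*

*Proof.* List $[n]^q$ in reflected Gray order. That is, sort by the first digit $j$, and list the tails recursively, forward for odd $j$ and backward for even $j$. Since $n$ is odd, the list runs from $(1,\dots,1)$ to $(n,\dots,n)$.

The *digits* of $y$ are the elements of $[n]$ nearest to its coordinates, with ties rounded down. Let $\operatorname{pos}(y)$ be the position of this string, counted from the end of the list.

Fix $y\in\mathcal T$ and $k\ge2$. There are $y^+\in A_k$ and $y^-\in A_1$ within $1/5$ of $y$. They satisfy $y_k^+>Z(y_{k-1}^+)$ and $y_k^-\le Z(y_{k-1}^-)$. The second inequality gives (a).

If $y_{k-1}$ is at distance at least $1/4$ from $[n]$, then $Z$ is constant within $1/5$ of it. The two inequalities then give $|y_k-Z(y_{k-1})|\le1/5$. So $y_k$ is also at distance at least $1/4$ from $[n]$, and $Z(y_k)=Z(y_{k-1})$. Induction yields:

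(∗) If $\operatorname{dist}(y_k,[n])\ge1/4$, then all digits after the $k$-th equal $1$ when $Z(y_k)=0$, and equal $n$ when $Z(y_k)=n+1$. This holds for $y$ and for every $y'$ within $1/5$ of $y$.

Taking $k=1$ proves (c).

For (b), suppose the digits of $y$ and $y'$ first differ at index $k$. These two digits are $j$ and $j+1$ for some $j$, and $|y_k-j-\frac12|\le1/5$. By (∗), both tails are $(n,\dots,n)$ if $j$ is odd, and both are $(1,\dots,1)$ if $j$ is even. In either case the two strings are adjacent in the list. ∎

Define the stations and two further sets by
$$S_t=\{y\in\mathcal T:y_1\le n+2,\ \operatorname{pos}(y)=t\}\ \ (t\in[N]),\qquad S_0=\mathbb R^q\setminus\bigcup_{t\ge1}S_t,\qquad Q=\{y:y_1\le-1\}.$$
For a set $S$, let $S^+=\{y:\operatorname{dist}(y,S)\le1/20\}$. By (b), each $y$ lies in at most two of $S_1^+,\dots,S_N^+$, and their indices are consecutive.

**Step 2: The losses.** Each set $S$ has a smooth cutoff $\chi_S:\mathbb R^q\to[0,1]$ that equals $1$ on $S$, is supported in $S^+$, and has gradient and Hessian bounded by universal constants.

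To construct it, clip $2-60\operatorname{dist}(y,S)$ to $[0,1]$. The result is $60$-Lipschitz in the Euclidean norm. Convolve it with $\prod_k\varrho(y_k)$, where $\varrho$ is a fixed smooth density supported in $[-\frac1{60},\frac1{60}]$ with $\mathcal I=\int\varrho'^2/\varrho<\infty$. By Cauchy–Schwarz, each unit directional derivative of this kernel has $L^1$ norm at most $\sqrt{\mathcal I}$. So the Hessian of $\chi_S$ has operator norm at most $60\sqrt{\mathcal I}$.

Write $x=(y,w,z)\in\mathbb R^q\times\mathbb R^{2D}\times\mathbb R^D$. Draw $v,u_1,\dots,u_N$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Embed $u_t$ in the first half of $\mathbb R^{2D}$ for odd $t$ and in the second half for even $t$, so that $u_t\perp u_{t+1}$.

Fix smooth functions $B$ and $\Psi$ with values in $[0,1]$. Let $B=1$ on $[0,1]$ and $B=0$ on $[2,\infty)$. Let $\Psi=0$ on $(-\infty,\frac18]$ and $\Psi=1$ on $[\frac14,\infty)$. For a constant $c\in(0,1)$ chosen below, put $c'=c^3/m^2$ and
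$$\varphi_u(w)=\langle u,w\rangle B(\|w\|),\qquad\psi_0\equiv1,\qquad\psi_t(w)=\Psi\big(m\,\varphi_{u_t}(w)/c\big)\quad(t\ge1).$$
The losses are $f_i(x)=\frac12\|x-(o_i,0,0)\|^2-H_i(x)$. Here $o_k=8qmn\,e_k-2n\mathbf 1$ for $k\le q$, $o_i=-2n\mathbf 1$ for $i>q$, and
$$
\begin{aligned}
H_k&=c'\,\chi_{A_k}(y)\sum_{t=0}^N\chi_{S_t}(y)\,\psi_t(w)\,\varphi_v(z)&&(k\le q),\\
H_{q+1}&=c\sum_{t=1}^N\chi_{S_t}(y)\,\varphi_{u_t}(w)+c'\,\chi_Q(y)\,\varphi_v(z),\\
H_i&=0&&(i>q+1).
\end{aligned}
$$

Near any point, each sum has at most three nonzero terms. The first and second derivatives of $\psi_t$ are $O(m/c)$ and $O(m^2/c^2)$. All other factors, and their first two derivatives, are $O(1)$. Hence there is a universal $C_0\ge1$ with $\|\nabla H_i\|,\|\nabla^2H_i\|\le C_0c$ for all $i$, and $\|\nabla_wH_k\|\le C_0c^2/m$ for $k\le q$. Taking $c=1/(8C_0)$ gives
$$\|\nabla H_i\|\le\tfrac18,\qquad\|\nabla^2H_i\|\le\tfrac18,\qquad\|\nabla_wH_k\|\le\tfrac c{8m}\quad(k\le q).\tag{1}$$
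So all Hessians $\nabla^2 f_i$ have eigenvalues in $[\frac78,\frac98]$, and the heterogeneity is at most $8\sqrt2\,qmn+\frac14\le12qmn$.

**Step 3: A small gap requires knowing $v$.** Put $\epsilon_0=c'/(32qm)$.

**Lemma 4.** *If $\operatorname{gap}(x)\le\epsilon_0$, then $\langle v,z\rangle>\|z\|/2$.*

*Proof.* Take $\lambda\in\Lambda$ with $\|\nabla f_\lambda(x)\|\le\epsilon_0$. By (1), we have $\|w\|<1$, $\|z\|<1$, and $|y_k+2n-8qmn\lambda_k|<1$ for $k\le q$. In particular, all functions $\varphi$ are linear near $x$.

The last $m-1$ workers have total weight at most $1-1/m$, and $n\ge3$. Therefore
$$y_k\ge-1\ \Longrightarrow\ \lambda_k\ge\frac1{8qm},\tag{2}$$
$$\max_ky_k\le n+2\ \Longrightarrow\ \sum_{k\le q}\lambda_k\le\frac1{2m}\ \Longrightarrow\ \lambda_{q+1}\ge\frac1{2m}.\tag{3}$$

We claim that $W:=\sum_{t=0}^N\chi_{S_t}(y)\psi_t(w)\ge1$. This is clear if $y\in S_0$. If $y\in S_t$ with $t\ge1$, then (3) applies by Lemma 3(a). The $w$-block of the gradient and (1) give
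$$\Big\|w-c\lambda_{q+1}\sum_{l\ge1}\chi_{S_l}(y)u_l\Big\|\le\frac c{8m}+\epsilon_0\le\frac c{4m}.$$
Any other index $l$ that contributes is $t\pm1$, and then $u_l\perp u_t$. So $\langle u_t,w\rangle\ge c/(4m)$ and $\psi_t(w)=1$, which proves the claim.

The $z$-block of the gradient gives $\|z-c'\gamma v\|\le\epsilon_0$, where
$$\gamma=W\sum_{k\le q}\lambda_k\chi_{A_k}(y)+\lambda_{q+1}\chi_Q(y).$$
We have $\gamma\ge1/(8qm)$ in each of three exhaustive cases:

- If $y\in A_k$ with $k\ge2$, then $y_k>0$ and (2) applies.
- If $y\in A_1$ and $y_1\ge-1$, then (2) applies with $k=1$.
- If $y\in A_1\cap Q$, then $\max_ky_k\le n+1$ and (3) applies.

Thus $\epsilon_0\le c'\gamma/4$. It follows that $\langle v,z\rangle\ge\frac34c'\gamma$ and $\|z\|\le\frac54c'\gamma$. ∎

**Step 4: Participation.** Call index $t\ge1$ *open* at $x$ if $\varphi_{u_t}(w)\ge c/(8m)$. Index $0$ is always open. The workers behave as follows.

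- Worker $k\le q$ abstains exactly when $y\in A_k^+\cap S_t^+$ for some open $t$.
- Worker $q+1$ replies exactly at those $x$ where workers $1,\dots,q$ all abstain.
- The other $m-1$ workers always reply.

At least $m$ workers reply to every model. For $k\le q$, the function $H_k$ vanishes outside the closed set on which worker $k$ abstains. So any reply from a worker $i\ne q+1$ is simply $x-(o_i,0,0)$.

Suppose worker $q+1$ replies. Then $y\in\bigcap_kA_k^+$, so every point within $1/10$ of $y$ lies in $\mathcal T$. Also, for some open $t$, there is $y'\in S_t$ within $1/10$ of $y$. We claim that $\operatorname{pos}(y)\le t+1$.

For $t\ge1$, the claim is Lemma 3(b). For $t=0$, we have $y'\in\mathcal T\cap S_0$, which forces $y_1'>n+2$. Then $\operatorname{pos}(y)=1$ by Lemma 3(c).

By Lemma 3 again, $y\in S_l^+$ with $l\ge1$ implies $l\le t+2$. Likewise, $y\in Q^+$ implies $\operatorname{pos}(y)=N$, and so $t\ge N-1$.

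For $J\le N-2$, define the *$J$-truncated response* by treating all indices above $J$ as not open, and deleting from $H_{q+1}$ the terms containing $v$ or any $u_l$ with $l>J+2$. It depends only on $x$ and $u_1,\dots,u_{J+2}$. We have shown that it equals the true response, including the set of repliers, whenever no index above $J$ is open at $x$.

**Step 5: The server advances slowly.** Let $T_1=(N-1)/2$. Simulate the algorithm for $T_1$ rounds, giving it the $(2\ell-2)$-truncated response in round $\ell$. Let $\tilde x_1,\dots,\tilde x_{T_1}$ be its models and $\tilde x_{T_1+1}$ its output. Then $\tilde x_\ell$ is independent of $v$ and of all $u_t$ with $t>2\ell-2$.

An open index $t\ge1$ requires $\|w\|\le2$ and $\langle u_t,w\rangle\ge c/(8m)$. By Hoeffding's inequality, each $t>2\ell-2$ is open at $\tilde x_\ell$ with probability at most $\exp(-Dc^2/(512m^2))$. Similarly, $\Pr(\langle v,\tilde z_\ell\rangle>\|\tilde z_\ell\|/2)\le e^{-D/8}$.

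There are at most $N(N+1)$ such events. For a suitable $D=O(m^2\log N)$, none occurs with probability at least $0.99$. In that case, induction on $\ell$ shows that the true run equals the simulated run. By Lemma 4, all its points have gap above $\epsilon_0$. By averaging, some fixed choice of $v,u_1,\dots,u_N$ has the same guarantee.

**Step 6: Scaling.** Rescale by $(\sigma_G/(12qmn),\,8L/9)$. Assumptions 1–4 now hold for every $\mu\le L/2$. The gap threshold becomes $c^3\sigma_G/(384\,q^2m^4n)$.

Set $c_0=c^3/1920$ and $\bar n=5c_0\sigma_G/(q^2m^4\epsilon)\ge5$. Let $n$ be the largest odd integer not exceeding $\bar n$. Then the threshold is at least $\epsilon$, and $n\ge3\bar n/5$. Hence
$$T_1\ge N/3\ge(n/3)^q\ge(\bar n/5)^q\ge T.$$
The dimension is $q+3D=O(m^2q\log(\sigma_G/\epsilon))$.

Finally, by (1), the unscaled minimizer of $f$ is within $1/8$ of the known point $(\frac1M\sum_io_i,0,0)$. After rescaling, this distance is below $\sigma_G/L$, as claimed in Remark 2. ∎

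## C. Proof of the Performance of FPA-CD (Theorem 3)

Step 1 has a solution because $x\mapsto\sum_IP_{\lambda(x)}(I)z_I$ is a continuous self-map of $\operatorname{conv}\{z_I\}$. In Steps 3 and 4, Lemma 2 with $b=3a$ gives
$$\|\hat g-\nabla f_\lambda(x)\|\le5La=\frac{\epsilon}{16\kappa}.\tag{4}$$
It also shows that all workers with positive weight have replied within $4a$ of $x$. So any output is an $\epsilon$-solution.

**Rounds between table updates.** Draw $I$ from $P_\lambda$. Since $z\in\mathcal C$, the Efron–Stein inequality gives $\mathbb E\|z_I-x\|^2\le2\Gamma^2/s\le2a^2$. So $x$ is within $\sqrt2\,a$ of some $z_I$. Models posted in Step 2 are more than $3a>2\sqrt2\,a$ apart. Hence at most $M^s$ models are posted while the table is unchanged.

**Number of table updates.** Let $\lambda^I$ be the empirical distribution of $I$, and let $z_I^*=x^*(\lambda^I)$. By Lemma 1, $z^*\in\mathcal C$, and the potential $\Phi=\sum_I\|z_I-z_I^*\|^2$ is initially at most $25\Gamma^2M^s$.

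For $i\sim\lambda$, the vector $\nabla f_i(x^*(\lambda))$ has mean zero and variance at most $\sigma_G^2$. Strong convexity therefore gives
$$\mathbb E\|z_I^*-x^*(\lambda)\|\le\frac1\mu\,\mathbb E\|\nabla f_{\lambda^I}(x^*(\lambda))\|\le\frac\Gamma{\sqrt s}\le a.\tag{5}$$

Consider Step 4, and write $g=\nabla f_\lambda(x)$, $e=\hat g/\|\hat g\|$ and $\eta=\epsilon/(4L)$. By (4), $\|g\|\ge\frac78\|\hat g\|\ge\frac7{16}\epsilon$. Cocoercivity gives $\langle g,x-x^*(\lambda)\rangle\ge\|g\|^2/L$, and strong convexity gives $\|x-x^*(\lambda)\|\le\|g\|/\mu$. Using (4) again,
$$\langle e,x-x^*(\lambda)\rangle\ge\frac{\|g\|}{L\|\hat g\|}\Big(\|g\|-\frac\epsilon{16}\Big)\ge\frac{21\epsilon}{64L}.$$
Together with (5), this shows $\sum_IP_\lambda(I)\langle e,z_I-z_I^*\rangle\ge\frac{21\epsilon}{64L}-a\ge\eta$.

Projection onto $\mathcal C$ cannot increase $\Phi$. So Step 4 lowers $\Phi$ by at least $2\eta^2-\eta^2\sum_IP_\lambda(I)^2\ge\eta^2$. It occurs at most $25\Gamma^2M^s/\eta^2\le sM^s$ times.

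The total number of rounds is at most $(sM^s+1)M^s\le M^{3s}$. ∎

## D. Proof of the Performance of FPA-CS (Theorem 4)

Each function $x\mapsto R_k(\lambda(x))$ is continuous, so the set-valued map in Step 1 has a closed graph. Kakutani's theorem on $\operatorname{conv}\{z^k\}$ provides a solution.

**All certificates are valid.** We use induction, starting from Lemma 1(3). Suppose the current triples are valid. By Lemma 1(1), $\|z^k-x^*(\lambda)\|\le R_k(\lambda)$ for all $k$. Since balls are convex, Step 1 gives
$$\|x-x^*(\lambda)\|\le r.\tag{6}$$

Suppose the cell has level $j$ and was marked by $x'$ in an iteration with values $\omega',\lambda',r'$. Then $\|\omega-\omega'\|_1\le h_j/2$. Hence $\|\lambda-\lambda'\|_1\le2\|\omega-\omega'\|_1/m\le h_j$. Applying (6) to that earlier iteration, and then Lemma 1(1), gives
$$\|x'-x^*(\lambda)\|\le\delta_j+\theta\delta_{j-1}.\tag{7}$$
In Step 4 we have $j\ge1$ and $\delta_{j-1}<r$. So the right side of (7) is at most $(1+2\theta)r$.

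If $\|x-x'\|>r/(2\kappa)$, the parallelogram law and $1/(16\kappa^2)=6.25\,\theta$ give
$$\|z-x^*(\lambda)\|^2\le\big((1+2\theta)^2-6.25\,\theta\big)r^2\le(1-\theta)^2r^2.$$

Otherwise, the posted model $x'$ is within $r/(2\kappa)$ of $x$. Also $a\le r/(80\kappa)$, because $r>\epsilon/L$. Lemmas 1(2) and 2 give
$$\|z-x^*(\lambda)\|\le\Big(1-\frac1\kappa\Big)r+\frac r{2\kappa}+2a\le(1-\theta)r.$$
In both cases the new triple is valid.

**The output is an $\epsilon$-solution.** In Step 3, (6) gives $\|\nabla f_\lambda(x)\|\le Lr\le\epsilon$. By (6) and (7) with $j=0$, we have $\|x-x'\|\le3\epsilon/L$. By Lemma 2, every worker with positive weight has replied within $3\epsilon/L+a\le4\epsilon/L$ of $x$.

**Number of rounds.** The first triple ensures $r\le5\Gamma$, and $\delta_0\le\Gamma$. So every level that occurs has $h_j\le5\theta\le1$. The number of cells at level $j$ is at most
$$\binom Mq\Big\lceil\frac{2q}{h_j}\Big\rceil^q\le\Big(\frac{eM}q\cdot\frac{3q}{h_j}\Big)^q\le\Big(\frac{9M}{h_j}\Big)^q.$$
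Each round marks a new cell, and $1/h_j\le101\kappa^3(\sigma_G/\epsilon)(1+\theta)^{-j}$. The number of rounds is therefore at most
$$\Big(\frac{909\kappa^3M\sigma_G}\epsilon\Big)^q\sum_{j\ge0}(1+\theta)^{-jq}\le101\kappa^2\Big(\frac{909\kappa^3M\sigma_G}\epsilon\Big)^q.$$

**Termination.** Suppose Step 4 is executed with $(\lambda,r)$. Every later pair $(\lambda'',r'')$ satisfies $r''\le(1-\theta)r+\Gamma\|\lambda''-\lambda\|_1$. Therefore
$$|r-r''|+\Gamma\|\lambda-\lambda''\|_1\ge\theta r>\theta\epsilon/L.$$
All these pairs lie in the compact set $\Lambda\times[0,5\Gamma]$, so Step 4 occurs finitely often. Since the number of rounds is also finite, the algorithm reaches an output. ∎

## E. Discussion

**Scope of the model:** As in AFL, the server posts a single global model, and our lower bounds rely on this. For the upper bounds, delays only lengthen a round: the server can hold its model until $m$ distinct workers have answered it. The algorithms require updates accurate to $\epsilon/(80\kappa)$, and we have not determined the optimal cost of stochastic gradient noise.

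**What is and is not tight:** Our results count communication rounds. Both algorithms solve fixed-point problems at the server and use large memories, and we make no claim that they are practical. The exponent $M-m$ is exact, but the bases in Theorems 2 and 4 differ by a polynomial in $M$ and $\kappa$. The optimal exponent of $M$ in Theorem 3 remains open.
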